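# A Characterization of the Poisson-Gamma Model by Its Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt and Schwabe showed that Gamma block effects leave the $c$- and $L$-optimal designs of Poisson regression unchanged. We prove a converse. Take a regular one-parameter response family with non-constant intensity and a random intercept with a known positive smooth density. Suppose that, for infinitely many block sizes, some model with independent observations shares a $c$-optimal exact individual design with this model in every regression problem. Then the model is Poisson-Gamma, up to sufficiency and rescaling. If the property is required only for slopes, the responses must still be Poisson. Under a tail condition a single block size $m\geq4$ suffices, which rules out logit, probit and negative binomial regression with a normal random intercept. For Poisson counts with any block effect of finite mean we also determine the exact worst-case $L$-efficiency of approximate designs that ignore the block effect. For a normal random intercept with variance $\sigma^2$ it is asymptotic to $e^{-\sigma^2/8}/\sqrt2$ as $\sigma\to\infty$.

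## 1 Introduction

Observations on the same statistical unit are commonly linked by a random block effect. The Fisher information is then no longer a sum over the observations, and it rarely has a closed form. It is therefore useful to know when optimal designs can be taken from a model with independent observations.

In linear mixed models this is possible for linear optimality criteria (cf. Entholzner et al., 2005). Schmidt and Schwabe (2018) found a nonlinear instance. For Poisson counts with Gamma block effects and arbitrary regression functions, the $c$- and $L$-optimal designs are those of the Poisson model, and so are the $D_A$-optimal designs for slopes. Schmidt (2023) studied standardized maximin designs in the same model. For normal block effects in generalized linear models, Niaparast (2009), Waite and Woods (2015) and Bush and Ruggiero (2016) computed designs from quasi-likelihoods or other approximations of the information. A loosely related classification is due to Gail et al. (1984), who determined the link functions for which omitted covariates do not bias a treatment effect. We are not aware of an earlier classification of the models to which the results of Schmidt and Schwabe extend.

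Section 2 describes the model, whose responses need not belong to an exponential family. Section 3 defines reduction to independent observations and treats the information for Poisson counts. In Section 4 we show that, among regular models with non-constant intensity, only Poisson responses allow this reduction for slopes at arbitrarily large block sizes. In Section 5 we show that the reduction for all linear criteria also forces the Gamma distribution, and we give the sharp efficiency bound for Poisson counts with other block effects. The longer proofs are collected in an appendix.

## 2 The model with random block effects

Let $P_\eta$, $\eta\in\mathbb R$, be distributions on a standard Borel space with densities $q(y\mid\eta)$ with respect to a $\sigma$-finite measure. The score is $\psi(y,\eta)=\partial\ln q(y\mid\eta)/\partial\eta$, and the intensity is $\lambda(\eta)=E_\eta\psi(Y,\eta)^2$.

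Each statistical unit has a block effect $v$ with known distribution, and different units are independent. Given $v$, the observations $Y_1,\ldots,Y_m$ of a unit are independent with
$$Y_j\sim P_{\eta_j+v},\qquad \eta_j=\boldsymbol f(x_j)^T\boldsymbol\beta,\qquad \boldsymbol f=(1,f_1,\ldots,f_{p-1})^T.$$
We call the model *regular* if the following conditions hold.

- **(C1)** The density $q$ is positive and continuously differentiable in $\eta$, the map $\eta\mapsto P_\eta$ is injective, and $\lambda$ is finite, positive and continuous.
- **(C2)** The block effect has a positive, continuously differentiable density $\pi$ on $\mathbb R$, and $\bar\lambda(\eta)=E\lambda(\eta+v)$ is finite and continuous.
- **(C3)** The marginal distribution of $Y_1$ has positive Fisher information for every $\eta_1$.

Condition (C3) holds whenever $\partial P_\eta(G)/\partial\eta>0$ for some event $G$ and all $\eta$. Results for a single block size use an additional tail condition.

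- **(C4)** There are $\varepsilon\neq0$ and $C$ such that $Ee^{\varepsilon v}<\infty$ and $\lambda(\eta)\leq Ce^{\varepsilon\eta}$ whenever $\varepsilon\eta\leq0$.

Write $\boldsymbol Y=(Y_1,\ldots,Y_m)$ and $\psi_j=\psi(Y_j,\eta_j+v)$. Given $v$, the $\psi_j$ are independent and centred. The model for $(\boldsymbol Y,v)$ is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), so the scores for $\boldsymbol Y$ are the conditional expectations $E(\psi_j\mid\boldsymbol Y)$ (Bickel et al., 1993, Proposition A.5.5). The information matrix $\boldsymbol I(\boldsymbol\eta)$ for $\boldsymbol\eta=(\eta_1,\ldots,\eta_m)^T$ is thus given by
$$\boldsymbol b^T\boldsymbol I(\boldsymbol\eta)\boldsymbol b=\Big\|E\Big(\sum_jb_j\psi_j\,\Big|\,\boldsymbol Y\Big)\Big\|^2,\qquad \boldsymbol b\in\mathbb R^m,\tag{2.1}$$
where $\|\cdot\|$ is the $L^2$-norm.

**Lemma 2.1** *In a regular model $\boldsymbol I(\boldsymbol\eta)$ is positive definite and continuous in $\boldsymbol\eta$. For every continuously differentiable $h$ with compact support,*
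$$\boldsymbol b^T\boldsymbol I(\boldsymbol\eta)\boldsymbol b\leq\sum_{j=1}^mE\big[(b_j-h(v))^2\lambda(\eta_j+v)\big]+\int\frac{((h\pi)'(s))^2}{\pi(s)}\,ds.\tag{2.2}$$

The bound uses the integration by parts behind the van Trees inequality (cf. Gill and Levit, 1995).

## 3 Design, information and optimality criteria

An exact individual design $\xi$ of size $m$ consists of settings $x_1,\ldots,x_m$ in a design region $\mathscr X$, with repetitions allowed. It is used for every unit. With $\boldsymbol X=(\boldsymbol f(x_1),\ldots,\boldsymbol f(x_m))^T$, the information matrix per unit is
$$\boldsymbol M(\xi)=\boldsymbol X^T\boldsymbol I(\boldsymbol X\boldsymbol\beta)\boldsymbol X.$$
We suppress the dependence on $\boldsymbol\beta$, and optimality is always local. A model with independent observations and intensity $\ell$ has the information matrix
$$\boldsymbol M_\ell(\xi)=\sum_{j=1}^m\ell(\eta_j)\boldsymbol f(x_j)\boldsymbol f(x_j)^T.$$

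In both models $\boldsymbol c^T\boldsymbol\beta$ is identifiable exactly when $\boldsymbol c$ lies in the span of the $\boldsymbol f(x_j)$. A $c$-optimal design minimizes $\boldsymbol c^T\boldsymbol M(\xi)^-\boldsymbol c$ subject to identifiability. An $L$-optimal design minimizes $\operatorname{tr}(\boldsymbol A^T\boldsymbol M(\xi)^-\boldsymbol A)$, the sum of these variances over the columns of a matrix $\boldsymbol A\neq\boldsymbol0$. We write $\boldsymbol e_j$ for the unit vectors and $\boldsymbol1$ for the vector of ones.

**Definition 3.1** The model is *reducible* for block size $m$ if there is a positive continuous function $\ell$ with the following property. For every finite $\mathscr X$, all $p$, $\boldsymbol f$ and $\boldsymbol\beta$, and every $\boldsymbol c$ for which $\boldsymbol c^T\boldsymbol\beta$ is identifiable under some design of size $m$, at least one design of size $m$ is $c$-optimal for both $\boldsymbol M$ and $\boldsymbol M_\ell$. The model is *slope-reducible* if this is required only for $\boldsymbol c^T\boldsymbol e_1=0$.

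The choice $\ell=\lambda$ means ignoring the block effect. The definition also admits any corrected intensity, which may depend on $m$ and on the distribution of $v$.

We say that the model is of *Poisson type* if the family $P_\eta$ has a sufficient statistic that is Poisson distributed with mean $e^{\alpha_0+\alpha\eta}$, where $\alpha\neq0$. It is of *Poisson-Gamma type* if, in addition, $e^{\alpha v}$ has a Gamma distribution. For a regular model of Poisson type, an affine change of $\eta$ and $v$ gives $\alpha_0=0$, $\alpha=1$ and $E\Theta=1$, where $\Theta=e^v$. Such a change preserves reducibility.

For the rest of this section the responses are Poisson, and $\Theta$ is any positive, non-degenerate random variable with mean one. No density is needed. We also allow approximate designs. These assign real replications $r_j>0$ with sum $m$ to finitely many settings, and the count at $x_j$ has conditional mean $\Theta r_je^{\eta_j}$. Put
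$$\boldsymbol M_{\rm Po}(\xi)=\sum_jr_je^{\eta_j}\boldsymbol f(x_j)\boldsymbol f(x_j)^T,\qquad \tau(\xi)=\sum_jr_je^{\eta_j}.$$
Let $J(\tau)$ be the Fisher information for $\ln\tau$ in a count $N$ that is conditionally Poisson with mean $\tau\Theta$. Define
$$V(\tau)=\frac1{J(\tau)}-\frac1\tau.$$

**Lemma 3.2** *Identifiability is the same for $\boldsymbol M(\xi)$ and $\boldsymbol M_{\rm Po}(\xi)$. If $\boldsymbol c^T\boldsymbol\beta$ is identifiable, then*
$$\boldsymbol c^T\boldsymbol M(\xi)^-\boldsymbol c=\boldsymbol c^T\boldsymbol M_{\rm Po}(\xi)^-\boldsymbol c+(\boldsymbol c^T\boldsymbol e_1)^2\,V(\tau(\xi)).\tag{3.1}$$

**Lemma 3.3** *The function $V$ is finite and satisfies $0<V\leq\operatorname{Var}\Theta$. It equals $\operatorname{Var}\Theta$ if $\Theta$ has a Gamma distribution, and it is strictly decreasing otherwise.*

For Gamma effects, (3.1) is Lemma 3.3 of Schmidt and Schwabe (2018). The monotonicity of $V$ is a Poisson counterpart of the inequality of Stam (1959). Its equality case rests on the classical characterization of the Gamma prior by a linear posterior mean (Johnson, 1957; Diaconis and Ylvisaker, 1979).

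## 4 Optimal designs for slopes

We return to a general regular model. Definition 3.1 concerns only the location of an optimum. By examining problems in which two designs tie, we can turn it into an identity for the information matrix.

**Lemma 4.1** *Let a regular model be slope-reducible for a block size $m\geq4$. After multiplying $\ell$ by a positive constant, we have*
$$\boldsymbol a^T\boldsymbol I(\boldsymbol\eta)^{-1}\boldsymbol a=\sum_{j=1}^m\frac{a_j^2}{\ell(\eta_j)}\tag{4.1}$$
*for all $\boldsymbol\eta,\boldsymbol a\in\mathbb R^m$ with $\boldsymbol a^T\boldsymbol1=\boldsymbol a^T\boldsymbol\eta=0$.*

This identity determines the response distribution.

**Theorem 4.2** *For a regular model with non-constant intensity, the following statements are equivalent.*

1. *The model is slope-reducible for infinitely many block sizes.*
2. *The model is of Poisson type.*
3. *The model is slope-reducible for every block size, with $\ell=\lambda$.*

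*Under (C4) they are also equivalent to slope-reducibility for one block size $m\geq4$.*

**Example 4.3** Let $v$ be normal with positive variance, and let all shape and dispersion parameters be known. In the table, $\phi_0$ and $\Phi_0$ are the standard normal density and distribution function.

| Response | Intensity, up to a constant factor |
|---|---|
| Binary, logit link | $e^\eta/(1+e^\eta)^2$ |
| Binary, probit link | $\phi_0(\eta)^2/[\Phi_0(\eta)\Phi_0(-\eta)]$ |
| Binary, complementary log-log link | $e^{2\eta}/(\exp(e^\eta)-1)$ |
| Negative binomial with shape $r$, log link | $e^\eta/(r+e^\eta)$ |
| Exponential with hazard $e^\eta$, censored at $t_0$ | $1-\exp(-t_0e^\eta)$ |
| Normal, log link | $e^{2\eta}$ |
| Inverse Gaussian, log link | $e^{-\eta}$ |

Each intensity is bounded or exponential and decays at least exponentially at one end. Each family also has an event whose probability has a positive derivative everywhere. Hence (C1)–(C4) hold.

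None of these models is of Poisson type. In the first five the intensity is not exponential, and in the last two the continuous response is minimal sufficient. Thus none is slope-reducible for any $m\geq4$. The last two fail even though, without block effects, they pose the same design problems as Poisson regression.

**Remark 4.4** Neither the non-constant intensity nor the density of $v$ can be dropped from Theorem 4.2.

(a) In a regular location model, $\boldsymbol I(\boldsymbol\eta)$ is constant and invariant under permutations. It is therefore a linear combination of the identity matrix and $\boldsymbol1\boldsymbol1^T$. By (A.1) below, the model is reducible with constant $\ell$. This covers normal responses with identity link and Gamma responses with log link.

(b) Let $P_\eta$ be the law of the difference of independent Poisson variables with means $e^\eta/2$ and $e^{-\eta}/2$. Then $\psi(y,\eta)=y-\sinh\eta$ and $\lambda(\eta)=\cosh\eta$, so the model is not of Poisson type. Let $v=\pm1$ with equal probabilities. Since $\sinh(\eta+v)=\sinh\eta\cosh1+\lambda(\eta)\sinh v$, we obtain
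$$\boldsymbol I(\boldsymbol\eta)=\cosh(1)\operatorname{Diag}(\boldsymbol\lambda)-E\big[\operatorname{Var}(\sinh v\mid\boldsymbol Y)\big]\boldsymbol\lambda\boldsymbol\lambda^T,\qquad \boldsymbol\lambda=(\lambda(\eta_j))_j.$$
By (A.1), every slope variance equals its value without block effects divided by $\cosh1$. This model is slope-reducible for all $m$.

## 5 Optimal designs for linear optimality criteria

Criteria that involve the intercept also determine the distribution of the block effect.

**Theorem 5.1** *For a regular model with non-constant intensity, the following statements are equivalent.*

1. *The model is reducible for infinitely many block sizes.*
2. *The model is of Poisson-Gamma type.*
3. *The model is reducible for every block size, with $\ell=\lambda$.*

*Under (C4) they are also equivalent to reducibility for one block size $m\geq4$.*

**Proof:** That 2 implies 3 is the result of Schmidt and Schwabe (2018, Theorem 5.1), which follows for exact designs from Lemmas 3.2 and 3.3. Statement 3 implies the other reducibility statements.

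Conversely, either reducibility hypothesis gives Poisson type by Theorem 4.2. Normalize the model as in Section 3 and fix a block size $m\geq4$ for which it is reducible. Step 5 in the proof of Theorem 4.2 shows that $\ell$ is proportional to $\bar\lambda(\eta)=e^\eta$.

Take $\mathscr X=\{0,1\}$ and $\boldsymbol f(x)=(1,x)^T$, with mean counts $\mu_0\neq\mu_1$ at the two settings. Let $\boldsymbol c=\boldsymbol f(0)+s\boldsymbol f(1)$ with $s>0$. For $r\in\{1,\ldots,m-1\}$ observations at $0$, the variance in the Poisson model is
$$\frac1{r\mu_0}+\frac{s^2}{(m-r)\mu_1},$$
which is strictly convex in $r$. Choose $s$ so that $r=1$ and $r=2$ tie. Small changes of $s$ make either of them the unique minimizer, and hence optimal with block effects. By continuity they also tie in the model with block effects. Equation (3.1) now gives
$$V\big(\mu_0+(m-1)\mu_1\big)=V\big(2\mu_0+(m-2)\mu_1\big).$$
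The arguments differ, so $\Theta$ has a Gamma distribution by Lemma 3.3. ∎

We next determine how much is lost by using Poisson designs when the block effect is not Gamma. A population design $\zeta$ assigns proportions of the units to finitely many approximate individual designs of size $m$. Its information matrix is the corresponding weighted mean. With $\Phi(\zeta)=\operatorname{tr}(\boldsymbol A^T\boldsymbol M(\zeta)^-\boldsymbol A)$, the efficiency of an individual design $\xi$ is $\inf_\zeta\Phi(\zeta)/\Phi(\xi)$.

Let $\operatorname{eff}_{\min}(\Theta)$ be the infimum of this efficiency over all $m,\mathscr X,\boldsymbol f,\boldsymbol\beta,\boldsymbol A$ and all approximate designs $\xi$ that are $L$-optimal in the Poisson model.

**Theorem 5.2** *Consider Poisson counts with a positive, non-degenerate block effect $\Theta$ of mean one, and let $V_\infty=\lim_{\tau\to\infty}V(\tau)$. Then*
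$$\operatorname{eff}_{\min}(\Theta)=\inf_{\tau>0}\frac{1+\tau V_\infty}{1+\tau V(\tau)}.\tag{5.1}$$
*This equals one if and only if $\Theta$ has a Gamma distribution. For every fixed $m$, the infimum is approached already for a $c$-criterion, one binary covariate and competing individual designs.*

**Proof:** Let $\Phi_{\rm Po}$ be the criterion in the Poisson model, let $\xi$ minimize it, and put $\tau=\tau(\xi)$ and $d=\boldsymbol e_1^T\boldsymbol A\boldsymbol A^T\boldsymbol e_1$. By (3.1), $\Phi(\xi)=\Phi_{\rm Po}(\xi)+dV(\tau)$.

By (A.2), replacing $V$ by the constant $V_\infty$ increases every information matrix in the Loewner order. The result is the information of a Poisson-Gamma model, or of the Poisson model if $V_\infty=0$. In these models the information of a population design is at most that of its averaged individual design (Schmidt and Schwabe, 2018, Corollary 3.6). Hence $\Phi(\zeta)\geq\Phi_{\rm Po}(\xi)+dV_\infty$ for all $\zeta$.

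For $d=0$ the efficiency is therefore one. For $d>0$ the Cauchy–Schwarz inequality gives $\Phi_{\rm Po}(\xi)\geq d/\tau$, so
$$\frac{\Phi(\zeta)}{\Phi(\xi)}\geq\frac{\Phi_{\rm Po}(\xi)+dV_\infty}{\Phi_{\rm Po}(\xi)+dV(\tau)}\geq\frac{1+\tau V_\infty}{1+\tau V(\tau)}.$$

For sharpness, fix $\tau>0$ and take $\mathscr X=\{0,1\}$, $\boldsymbol f(x)=(1,x)^T$, $\boldsymbol c=\boldsymbol e_1$ and $me^{\beta_0}=\tau$. The optimal Poisson design uses only $x=0$, and with block effects its variance is $1/\tau+V(\tau)$. Moving a proportion $\delta$ of the observations to $x=1$ gives the variance
$$\frac1{(1-\delta)\tau}+V\big((1-\delta)\tau+\delta\tau e^{\beta_1}\big).$$
This tends to $1/\tau+V_\infty$ when first $\beta_1\to\infty$ and then $\delta\to0$. Thus (5.1) holds, and the equality case follows from Lemma 3.3. ∎

In the extremal problem the second setting has its own unknown parameter, so it is useless without block effects. Its large counts, however, reveal the block effects up to a common factor. This improves the estimate of $\beta_0$ unless the block effects are Gamma distributed.

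**Theorem 5.3** *For Poisson counts with $\ln\Theta\sim N(-\sigma^2/2,\sigma^2)$, we have $\operatorname{eff}_{\min}(\Theta)\geq\sigma^2/(e^{\sigma^2}-1)$ for all $\sigma>0$, and*
$$\operatorname{eff}_{\min}(\Theta)=\frac{1+o(1)}{\sqrt2}\,e^{-\sigma^2/8}\qquad(\sigma\to\infty).$$

For $\sigma=1/2$, the Poisson designs therefore always have efficiency at least $0.88$. No positive guarantee holds uniformly in $\sigma$, whereas for Gamma effects the efficiency is one at every variance.

## 6 Discussion

Among regular models with non-constant intensity, the result of Schmidt and Schwabe on linear criteria holds for no further model, even if the intensity may be corrected. Their result on slopes extends to other block effects, but to no other response distribution.

These conclusions concern a reduction valid for all regression functions, and optimal designs may still coincide in particular problems. The problems used in Lemma 4.1 are multiple regressions with $m-1$ covariates on $m+1$ settings. We have not classified the models with constant intensity, and the block sizes $m=2$ and $m=3$ remain open. It would also be of interest to obtain the analogue of (5.1) for binary responses.

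## A Appendix

**Proof of Lemma 2.1:** Put $s_j=E(\psi_j\mid\boldsymbol Y)$. For $k\neq j$ we have $E(s_k\mid Y_j)=E(\psi_k\mid Y_j)=0$. Thus $\sum_kb_ks_k=0$ implies $b_jE(\psi_j\mid Y_j)=0$, and (C3) gives $b_j=0$. This proves positive definiteness.

Let $r(\boldsymbol y,v)$ be the square root of the joint density. The functions $r$ and $\psi_jr$ are pointwise continuous in $\boldsymbol\eta$, and their squared norms $1$ and $\bar\lambda(\eta_j)$ are continuous. Hence they are continuous in $L^2$. The entries of $\boldsymbol I(\boldsymbol\eta)$ are the inner products of the functions
$$u_j(\boldsymbol y)=\frac{\int\psi_jr^2\,dv}{(\int r^2\,dv)^{1/2}},\qquad |u_j(\boldsymbol y)|\leq\Big(\int\psi_j^2r^2\,dv\Big)^{1/2}.$$
Every convergent sequence of parameters has a subsequence along which the sections of $r$ and $\psi_jr$ converge in $L^2(dv)$ for almost all $\boldsymbol y$. Along it, $u_j$ converges almost everywhere and its majorant converges in $L^2$. Generalized dominated convergence gives convergence of $u_j$ in $L^2$, which proves continuity.

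Finally, the derivative in $v$ of $h(v)\pi(v)\prod_jq(y_j\mid\eta_j+v)$ integrates to zero. Therefore
$$\sum_jb_js_j=E\Big(\sum_j(b_j-h(v))\psi_j-\frac{(h\pi)'(v)}{\pi(v)}\,\Big|\,\boldsymbol Y\Big).$$
The $m+1$ terms inside the conditional expectation are orthogonal, so Jensen's inequality yields (2.2). ∎

**Proof of Lemma 3.2:** Let $\boldsymbol M_0$ be positive semidefinite, let $\tau=\boldsymbol e_1^T\boldsymbol M_0\boldsymbol e_1$, and let $\boldsymbol M=\boldsymbol M_0-k\boldsymbol M_0\boldsymbol e_1\boldsymbol e_1^T\boldsymbol M_0$ with $k\tau<1$. If $\boldsymbol c=\boldsymbol M_0\boldsymbol y$, then $\boldsymbol M$ maps $\boldsymbol y+\frac{k}{1-k\tau}(\boldsymbol c^T\boldsymbol e_1)\boldsymbol e_1$ to $\boldsymbol c$. The two matrices therefore have the same range, on which
$$\boldsymbol c^T\boldsymbol M^-\boldsymbol c=\boldsymbol c^T\boldsymbol M_0^-\boldsymbol c+\frac{k}{1-k\tau}(\boldsymbol c^T\boldsymbol e_1)^2.\tag{A.1}$$

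For Poisson counts $N_j$, the posterior of $\Theta$ depends only on the total $N$. Put $k(\tau)=E(\Theta-E(\Theta\mid N))^2$. This is positive because the posterior is non-degenerate. The estimator $N/\tau$ has mean squared error $1/\tau$ and differs from $E(\Theta\mid N)$ at $N=0$. Thus $k(\tau)<1/\tau$.

The complete-data score $\sum_j(N_j-\Theta r_je^{\eta_j})\boldsymbol f(x_j)$ has covariance matrix $\boldsymbol M_{\rm Po}$. Subtracting its expected conditional covariance given the counts yields
$$\boldsymbol M=\boldsymbol M_{\rm Po}-k(\tau)\boldsymbol M_{\rm Po}\boldsymbol e_1\boldsymbol e_1^T\boldsymbol M_{\rm Po},\qquad k(\tau)=\frac{V(\tau)}{1+\tau V(\tau)}.\tag{A.2}$$
The second equation follows from the case $p=1$ of the first, which reads $J=\tau-\tau^2k$ (cf. Dytso and Poor, 2020, Theorem 4). Now apply (A.1). ∎

**Proof of Lemma 3.3:** By (A.2), $1/V(\tau)=1/k(\tau)-\tau$, which is positive and finite. If $\Theta$ is Gamma with shape and rate $a$, then $k(\tau)=1/(a+\tau)$ and $V=1/a=\operatorname{Var}\Theta$.

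In general, let $\delta>0$ and let $N'$ be a further, conditionally independent Poisson count with mean $\delta\Theta$. Put $k=k(\tau)$ and $g=k/(1+\delta k)$. The estimator
$$\tilde\Theta=(1-\delta g)E(\Theta\mid N)+gN'$$
has error $(1-\delta g)(\Theta-E(\Theta\mid N))-g(N'-\delta\Theta)$. The two terms are orthogonal, so the mean squared error is $(1-\delta g)^2k+g^2\delta=k/(1+\delta k)$. Since $N+N'$ is sufficient,
$$\frac1{k(\tau+\delta)}\geq\frac1{k(\tau)}+\delta,$$
that is, $V(\tau+\delta)\leq V(\tau)$. If the variance is finite, the same argument with $\tau=0$ gives $V(\delta)\leq\operatorname{Var}\Theta$.

If $V(\tau+\delta)=V(\tau)$, then $\tilde\Theta=E(\Theta\mid N+N')$. Setting $N=0$ shows that $E(\Theta\mid N+N'=n)=g_0+gn$ for all $n\geq0$, with $g_0>0$. The left side is the ratio of the moments of orders $n+1$ and $n$ of the law proportional to $e^{-(\tau+\delta)\theta}P(\Theta\in d\theta)$. This law thus has the moments of the Gamma distribution with shape $g_0/g$ and rate $1/g$, and these moments determine it. Undoing the exponential tilt shows that $\Theta$ is Gamma. ∎

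**Proof of Lemma 4.1:**

*Step 1: A family of design problems.* Fix distinct numbers $\eta_0,\ldots,\eta_m$ and put $\ell_j=\ell(\eta_j)$. Let
$$\mathscr A=\Big\{\boldsymbol a\in\mathbb R^{m+1}:\sum_ja_j=\sum_ja_j\eta_j=0\Big\}.$$
Any three indices form the exact support of a vector in $\mathscr A$. Hence the vectors for which the numbers $a_j/\ell_j$ are non-zero and pairwise distinct are dense in $\mathscr A$. Fix such a vector $\boldsymbol a$.

Let $\mathscr X=\{0,\ldots,m\}$, and choose regression functions $1,f_1,\ldots,f_{m-1}$ that form a basis of $\boldsymbol a^\perp$. Then $\eta_j=\boldsymbol f(j)^T\boldsymbol\beta$ for some $\boldsymbol\beta$. Up to a factor, $\sum_ja_j\boldsymbol f(j)=\boldsymbol0$ is the only linear relation among the $\boldsymbol f(j)$. Let $\xi_k$ be the design using each setting other than $k$ once, and let $\boldsymbol\eta_{-k}$ be its vector of linear predictors.

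Consider the space
$$\mathscr Z=\Big\{\boldsymbol z\in\mathbb R^{m+1}:\sum_ja_jz_j=\sum_ja_j^2z_j/\ell_j=0\Big\}.$$
The $2\times2$ minors of the two constraints are $a_ia_j(a_j/\ell_j-a_i/\ell_i)\neq0$. Any $m-1\geq3$ coordinates of $\boldsymbol z\in\mathscr Z$ can therefore be prescribed freely.

For $\boldsymbol z\in\mathscr Z$ let $\boldsymbol c=\sum_ja_jz_j\boldsymbol f(j)$, whose first entry is zero. All representations of $\boldsymbol c$ in terms of the $\boldsymbol f(j)$ have coefficients $a_j(z_j-s)$ for some $s\in\mathbb R$. If the $z_j$ are distinct, at most one coefficient vanishes, so $\xi_0,\ldots,\xi_m$ are the only designs of size $m$ that identify $\boldsymbol c^T\boldsymbol\beta$. Under $\xi_k$, the variance for $\boldsymbol M_\ell$ is
$$Q_k^\ell(\boldsymbol z)=\sum_j\frac{a_j^2(z_j-z_k)^2}{\ell_j}=\sum_j\frac{a_j^2z_j^2}{\ell_j}+z_k^2\sum_j\frac{a_j^2}{\ell_j}.$$
The variance $Q_k(\boldsymbol z)$ for $\boldsymbol M$ is also a quadratic form on $\mathscr Z$.

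*Step 2: Ties.* Fix $k\neq l$. No other coordinate vanishes identically on the subspace $z_k=z_l=0$. The open set
$$U=\{\boldsymbol z\in\mathscr Z:|z_j|>\max(|z_k|,|z_l|)\text{ for all }j\neq k,l\}$$
therefore meets this subspace.

If $\boldsymbol z\in U$ has distinct entries and $|z_k|<|z_l|$, then $\xi_k$ is the only optimal design for $\boldsymbol M_\ell$. Slope-reducibility gives $Q_k(\boldsymbol z)\leq Q_l(\boldsymbol z)$. The reverse inequality holds if $|z_k|>|z_l|$. By continuity, $Q_k-Q_l$ vanishes on non-empty open parts of the hyperplanes $z_k=z_l$ and $z_k=-z_l$, and hence on both hyperplanes. It is thus a multiple of $z_k^2-z_l^2$:
$$Q_k-Q_l=\kappa_{kl}(Q_k^\ell-Q_l^\ell).$$
Add these equations for the pairs $(k,l)$, $(l,n)$ and $(n,k)$. Since $z_k^2,z_l^2,z_n^2$ are linearly independent, the three factors agree. All $\kappa_{kl}$ therefore have a common value $\kappa(\boldsymbol a)$.

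Call a vector with sum zero a contrast. Every contrast $\boldsymbol t\in\mathbb R^{m+1}$ differs by a multiple of $\boldsymbol a$ from some $(a_jz_j)_j$ with $\boldsymbol z\in\mathscr Z$. Put $\boldsymbol t^{(k)}=\boldsymbol t-(t_k/a_k)\boldsymbol a$ and $Q^\ell(\boldsymbol t)=\sum_jt_j^2/\ell_j$. We have shown that
$$\boldsymbol t^{(k)T}\boldsymbol I(\boldsymbol\eta_{-k})^{-1}\boldsymbol t^{(k)}-\kappa(\boldsymbol a)Q^\ell(\boldsymbol t^{(k)})\quad\text{does not depend on }k,\tag{A.3}$$
where the zero entry at position $k$ is deleted in the first term.

*Step 3: Elementary contrasts.* Apply (A.3) to $\boldsymbol t=\boldsymbol e_i-\boldsymbol e_j$ and two indices $k,l\notin\{i,j\}$. Here $\boldsymbol t^{(k)}=\boldsymbol t^{(l)}=\boldsymbol t$. Thus, in a block with distinct predictors, the variance for $\eta_i-\eta_j$ is unchanged when another predictor is replaced by a new value. Repeated replacement shows that this variance is a symmetric function $\Gamma(\eta_i,\eta_j)$ of the two predictors alone.

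The variance of any contrast in a block is then $-\sum_{i<j}t_it_j\Gamma(\eta_i,\eta_j)$. Define $Q(\boldsymbol t)$ on $\mathbb R^{m+1}$ by the same formula, and let $R=Q-\kappa(\boldsymbol a)Q^\ell$. We use the same letters for the associated bilinear forms.

By (A.3), the polynomial $s\mapsto R(\boldsymbol t-s\boldsymbol a)$, of degree at most two, takes the same value at all points $t_k/a_k$. For a dense set of contrasts at least three of these points are distinct, so the polynomial is constant. Hence $R(\boldsymbol t,\boldsymbol a)=0$ for all contrasts. In particular,
$$Q(\boldsymbol t,\boldsymbol a)=\kappa(\boldsymbol a)Q^\ell(\boldsymbol t,\boldsymbol a)\qquad\text{for all }\boldsymbol t\in\mathscr A.$$

*Step 4: The factor is constant.* The forms $Q$ and $Q^\ell$ do not depend on $\boldsymbol a$. By Step 3, the eigenvectors of $Q$ relative to the positive definite form $Q^\ell$ are dense in $\mathscr A$. Thus $Q=\kappa Q^\ell$ on $\mathscr A$ for a single number $\kappa$.

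Evaluation at vectors supported on three indices shows that $\kappa$ is determined by any three of the $\eta_j$. Changing the $\eta_j$ one at a time, we see that $\kappa$ does not depend on them. Vectors with $a_0=0$ now give $\kappa>0$ and, after replacing $\ell$ by $\ell/\kappa$, equation (4.1) for distinct predictors.

The space $\{\boldsymbol1,\boldsymbol\eta\}^\perp$ varies continuously at every non-constant $\boldsymbol\eta$, so Lemma 2.1 extends (4.1) to all such vectors. A constant $\boldsymbol\eta$ is the limit of $\boldsymbol\eta+s\boldsymbol u$ as $s\to0$, where $\boldsymbol u$ is non-constant and orthogonal to $\boldsymbol a$. ∎

**Proof of Theorem 4.2:** By Lemma 3.2, statement 2 implies 3, which implies the other reducibility statements. It remains to derive Poisson type in two cases.

- Case I: the model is slope-reducible for infinitely many $m$.
- Case II: (C4) holds and the model is slope-reducible for one $m\geq4$.

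Below, $m\geq4$ is always a block size for which the model is slope-reducible, and $\ell_m$ is normalized as in Lemma 4.1. Put $\varphi=\psi_1-\psi_2$.

If $\eta_1=\eta_2=\eta$, then $\boldsymbol e_1-\boldsymbol e_2$ is an eigenvector of $\boldsymbol I(\boldsymbol\eta)$ by symmetry. By (4.1), its eigenvalue is $\ell_m(\eta)$. Hence
$$\|E(\varphi\mid Y_1,\ldots,Y_m)\|^2=2\ell_m(\eta)\quad\text{for all }\eta_3,\ldots,\eta_m,\tag{A.4}$$
while $\|\varphi\|^2=2\bar\lambda(\eta)$.

For general $\boldsymbol\eta$, let $\boldsymbol a$ be orthogonal to $\boldsymbol1$ and $\boldsymbol\eta$, and put $b_j=a_j/\ell_m(\eta_j)$. The Cauchy–Schwarz inequality and (4.1) give
$$\boldsymbol b^T\boldsymbol I(\boldsymbol\eta)\boldsymbol b\geq\frac{(\boldsymbol a^T\boldsymbol b)^2}{\boldsymbol a^T\boldsymbol I(\boldsymbol\eta)^{-1}\boldsymbol a}=\sum_jb_j^2\ell_m(\eta_j).\tag{A.5}$$

*Step 1: A condition forcing exponential intensity.* Suppose that
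$$\sum_{i=1}^3a_i\frac{\lambda(t_i+s)}{\bar\lambda(t_i)}=0\qquad\text{for all }s\in\mathbb R\tag{A.6}$$
whenever $t_1,t_2,t_3$ are distinct and $\sum a_i=\sum a_it_i=0$. Then $t\mapsto\lambda(t+s)/\bar\lambda(t)$ is affine. It is positive on $\mathbb R$ and therefore constant. This gives $\lambda(t+s)\lambda(0)=\lambda(t)\lambda(s)$. By continuity $\lambda(\eta)=\lambda(0)e^{\alpha\eta}$, and $\alpha\neq0$ because $\lambda$ is not constant.

*Step 2: Equation (A.6) in Case I.* Take all predictors equal to $\eta$. An infinite sequence of observations determines $P_{\eta+v}$ almost surely, and hence determines $v$. Martingale convergence in (A.4) yields
$$\ell_m(\eta)\to\bar\lambda(\eta)\qquad(m\to\infty).\tag{A.7}$$

Given $t_i$ and $a_i$ as in Step 1, form a block with $r=\lfloor m/3\rfloor$ copies of each predictor $t_i$, each carrying the coefficient $a_i$. Give the at most two remaining observations the predictor $t_1$ and coefficient zero. With $b_{i,m}=a_i/\ell_m(t_i)$, inequalities (A.5) and (2.2) imply
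$$r\sum_{i=1}^3b_{i,m}^2\ell_m(t_i)\leq r\sum_{i=1}^3E\big[(b_{i,m}-h(v))^2\lambda(t_i+v)\big]+C_h,$$
where $C_h$ does not depend on $m$. Divide by $r$ and let $m\to\infty$. With $b_i=a_i/\bar\lambda(t_i)$, we obtain
$$2E\Big[h(v)\sum_ib_i\lambda(t_i+v)\Big]\leq E\Big[h(v)^2\sum_i\lambda(t_i+v)\Big].$$
Replacing $h$ by $\delta h$ and letting $\delta\to0$ from both sides shows that the left side vanishes for every $h$. Since $\pi>0$ and $\lambda$ is continuous, (A.6) follows.

In both cases we may now assume that $\lambda(\eta)\leq Ce^{\varepsilon\eta}$ for $\eta\leq0$ with some $\varepsilon>0$, changing the signs of $\eta$ and $v$ if necessary. In Case II we also have $Ee^{\varepsilon v}<\infty$.

*Step 3: Uninformative observations.* Take $\boldsymbol\eta=(0,0,t,\ldots,t)$ and put $\bar\varphi=E(\varphi\mid Y_1,Y_2)$. For each $s$,
$$\|q(\cdot\mid t+s)-q(\cdot\mid t)\|_1\leq\Big|\int_t^{t+s}\sqrt{\lambda(u)}\,du\Big|\to0\qquad(t\to-\infty).$$
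Compare the law of $(v,\boldsymbol Y)$ with the law in which $Y_3,\ldots,Y_m$ are independent draws from $P_t$, independent of $(v,Y_1,Y_2)$. By dominated convergence, their total variation distance tends to zero.

Let $\varphi_n$ be $\varphi$ truncated at $\pm n$. Under either law,
$$\|E(\varphi_n\mid\boldsymbol Y)\|^2=\max_{|g|\leq n}E\big[2\varphi_ng(\boldsymbol Y)-g(\boldsymbol Y)^2\big].$$
The integrands are bounded by $3n^2$. Hence $\|E(\varphi_n\mid\boldsymbol Y)\|\to\|E(\varphi_n\mid Y_1,Y_2)\|$ as $t\to-\infty$. Truncation changes each norm by at most $\|\varphi-\varphi_n\|$, which does not depend on $t$ and tends to zero with growing $n$. With (A.4) we conclude that
$$\|\bar\varphi\|^2=2\ell_m(0).\tag{A.8}$$

*Step 4: The identity $\varphi=\bar\varphi$.* In Case I, (A.7) and (A.8) give $\|\bar\varphi\|=\|\varphi\|$, so $\varphi=\bar\varphi$ almost surely.

In Case II, (A.4) and (A.8) give $E(\varphi\mid\boldsymbol Y)=\bar\varphi$ for every $t$. Choose an event $G$ for which $P_\eta(G)$ is not constant. The bound in Step 3 shows that
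$$F(\eta)=P_\eta(G)-\lim_{u\to-\infty}P_u(G)$$
is well defined, bounded, continuous and of order $O(e^{\varepsilon\eta/2})$ as $\eta\to-\infty$. For bounded $\chi$ put
$$g(s)=\pi(s)\,E\big[(\varphi-\bar\varphi)\chi(Y_1,Y_2)\mid v=s\big].$$
Then $\int g=0$. Moreover, $E[(\varphi-\bar\varphi)\chi(Y_1,Y_2)1_G(Y_3)]=0$, so $\int g(s)F(t+s)\,ds=0$ for all $t$. Multiplying by $e^{-zt}$ and integrating gives
$$\int g(s)e^{zs}\,ds\cdot\int F(u)e^{-zu}\,du=0,\qquad 0<\operatorname{Re}z<\varepsilon/2.$$
Both integrals converge absolutely, the first by the Cauchy–Schwarz inequality and $Ee^{\varepsilon v}<\infty$. Both are analytic in the strip, and the second is not identically zero. Hence the first vanishes, and $g=0$ almost everywhere. Thus $\varphi-\bar\varphi$ is orthogonal to all products of bounded functions of $(Y_1,Y_2)$ and of $v$, which proves $\varphi=\bar\varphi$.

*Step 5: The response distribution.* The joint density is positive and $\psi$ is continuous in its second argument. Step 4 therefore shows that $\psi(y_1,s)-\psi(y_2,s)$ does not depend on $s$, for almost all $(y_1,y_2)$. Fixing a suitable $y_2$ and integrating in $s$, we obtain
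$$q(y\mid\eta)=q(y\mid0)\exp\big(\eta T(y)-K(\eta)\big)$$
for a statistic $T$, where $K(\eta)=\ln E_0e^{\eta T}$ and $K''=\lambda$. Consequently $\varphi=T(Y_1)-T(Y_2)$ whenever $\eta_1=\eta_2$, and (A.4) gives $\ell_m=\bar\lambda$.

In Case II we still need (A.6). Use a block with first predictors $t_1,t_2,t_3$, and extend $(a_1,a_2,a_3)$ by zeros. By (2.1), inequality (A.5) now reads
$$\Big\|E\Big(\sum_ib_i\psi_i\,\Big|\,\boldsymbol Y\Big)\Big\|\geq\Big\|\sum_ib_i\psi_i\Big\|,\qquad b_i=a_i/\bar\lambda(t_i).$$
Thus $\sum_ib_i\big(T(Y_i)-K'(t_i+v)\big)$ is almost surely a function of $\boldsymbol Y$. It follows that $\sum_ib_iK'(t_i+s)$ is constant in $s$, and differentiation gives (A.6).

In both cases Step 1 yields $K''(\eta)=\lambda(0)e^{\alpha\eta}$ with $\alpha\neq0$. Hence $K(\eta)=\lambda(0)\alpha^{-2}(e^{\alpha\eta}-1)+\gamma\eta$ for some $\gamma$. Under $P_\eta$, the sufficient statistic $(T-\gamma)/\alpha$ therefore has the moment generating function of the Poisson distribution with mean $\lambda(0)\alpha^{-2}e^{\alpha\eta}$. ∎

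**Proof of Theorem 5.3:** Put $Z=\tau\Theta$ and $t=\frac12-\sigma^{-2}\ln\tau$. The density of $Z$ is
$$D\,z^{-1-t}e^{-(\ln z)^2/(2\sigma^2)},\qquad D=\frac{e^{-t^2\sigma^2/2}}{\sqrt{2\pi}\,\sigma}.$$
The score of $N$ for $\ln\tau$ is
$$\rho(N)=E\big(t+\sigma^{-2}\ln Z\mid N\big)=\sigma^{-2}E(v-Ev\mid N).$$

Realize $N$ as the value at time $\tau$ of a Poisson process with rate $\Theta$. This value is sufficient for the path up to time $\tau$, and $N/\tau\to\Theta$. Martingale convergence gives $J(\tau)\to\sigma^{-2}$, so $V_\infty=\sigma^2$. By (5.1) and Lemma 3.3,
$$\operatorname{eff}_{\min}(\Theta)=\inf_{\tau>0}J(\tau)\Big(\frac1\tau+\sigma^2\Big)\geq\frac{V_\infty}{\operatorname{Var}\Theta}=\frac{\sigma^2}{e^{\sigma^2}-1}.$$

Write $p_1=P(N=1)$ and $p_+=P(N\geq1)$. Differentiating $p_+$ with respect to $\ln\tau$ gives $E[\rho(N)1_{\{N\geq1\}}]=p_1$, and hence $\rho(0)=-p_1/(1-p_+)$. The Cauchy–Schwarz and Jensen inequalities yield
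$$H(\tau):=\frac{p_1^2}{p_+}\leq J(\tau)\leq\frac{p_1^2}{1-p_+}+E\big[(t+\sigma^{-2}\ln Z)^2(1-e^{-Z})\big].\tag{A.9}$$

Let $\tau=x/\sigma^2$ with $1/4\leq x\leq4$. As $\sigma\to\infty$, uniformly in $x$, we have $t\to1/2$ and $D\sim(2\pi)^{-1/2}\sqrt x\,\sigma^{-2}e^{-\sigma^2/8}$. For $1/4\leq t\leq3/4$ and $\sigma\geq1$, the integrands in $p_1/D$, in $p_+/D$ and in the last term of (A.9) divided by $D$ are bounded by the integrable function
$$\min(z,1)\,(1+|\ln z|)^2\max(z^{-5/4},z^{-7/4}).$$
Dominated convergence gives
$$\frac{p_1}D\to\int_0^\infty z^{-1/2}e^{-z}\,dz=\sqrt\pi,\qquad \frac{p_+}D\to\int_0^\infty z^{-3/2}(1-e^{-z})\,dz=2\sqrt\pi,$$
and shows that both bounds in (A.9) are asymptotic to $D\sqrt\pi/2$. With $\omega=e^{-\sigma^2/8}/\sqrt2$, it follows that
$$H(\tau)\sim J(\tau)\sim\frac{\omega\sqrt x}{2\sigma^2},\qquad J(\tau)\Big(\frac1\tau+\sigma^2\Big)\sim\frac\omega2\Big(\sqrt x+\frac1{\sqrt x}\Big),$$
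uniformly in $x$. The minimum of the last expression is $\omega$, attained at $x=1$.

It remains to treat the other values of $\tau$. Since $1/J=V+1/\tau$, the function $J$ is increasing. For $\tau\geq4/\sigma^2$ we thus have
$$\sigma^2J(\tau)\geq\sigma^2J(4/\sigma^2)\sim\omega.$$

For small $\tau$, write $H(\tau)/\tau=E(\Theta e^{-\tau\Theta})\cdot p_1/p_+$. The first factor decreases in $\tau$. The ratio $p_+/p_1$ is the mean of the increasing function $(e^z-1)/z$ under the density proportional to $z^{-t}e^{-z}e^{-(\ln z)^2/(2\sigma^2)}$. This distribution increases stochastically with $-t$, and hence with $\tau$. Thus $H(\tau)/\tau$ is decreasing, and for $\tau\leq1/(4\sigma^2)$,
$$\frac{J(\tau)}\tau\geq4\sigma^2H\Big(\frac1{4\sigma^2}\Big)\sim\omega.$$
The infimum over all $\tau$ is therefore asymptotic to $\omega$. ∎
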